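# PASSING THE FOLDS OF A NEWTON HOMOTOPY CURVE WITH CONSTANT DAMPING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a regular Newton homotopy curve of a $C^3$ system $F(x)=0$ passes $m\ge1$ simple folds and ends at a regular root. We follow it by a Newton iteration that uses the sign of the Jacobian determinant and a small constant damping factor $\tau$. No corrector, step control or change of formula is used, although the step is unbounded near each fold. We prove that the iteration follows the curve to the root for all starting points in a small ball about the initial point, except for a set of measure $O(\tau^{1/2^m})$. In the worst case this exponent is sharp, for every $m$ and in every dimension. If the damping factors are independent and uniform on $(0,\tau)$, the probability of a step longer than a fixed small length is of exact order $\tau^{1/2}$, whatever $m$ is.

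## §1. Introduction

Let $F:R^n\to R^n$, and write $F=(F_1,G)^T$, $J=\det DF$, $\sigma=\operatorname{sign}J$. Rotate the equations so that the initial residual lies on the positive first axis. The curve of the Newton homotopy is then an arc of $G=0$. Zhang and Feng [1] follow this arc, without a corrector, by

$$x_{k+1}=x_k-\tau_kDF(x_k)^{-1}\begin{pmatrix}\sigma(x_k)F_1(x_k)\\ G(x_k)\end{pmatrix}.\tag{1.1}$$

When $|J|$ is small they switch to a second, more complicated formula. A close relative of (1.1) is the Euler scheme for the global Newton equation of Branin [2] and Smale [3],

$$x_{k+1}=x_k-\tau_k\sigma(x_k)DF(x_k)^{-1}F(x_k).\tag{1.2}$$

We ask what happens if the switch is dropped as well and $\tau_k$ is held constant. The usual error analysis of Euler's method does not apply, because the vector field is unbounded on a hypersurface that the iterates must cross.

Earlier methods avoid this difficulty. Hirsch and Smale [4] control the length of the step, and pseudo-arclength methods [5] solve a bordered system. The certified tracking of [6], which includes an Euler scheme without corrections, concerns nonsingular paths. For the unsigned Newton method, Kratzer [7] studies step controls that converge to the singular set, and Amrein and Wihler [8] observe that the iterates can jump across it. Saupe [9] treats small constant damping for complex polynomials, where almost all trajectories miss the singular set. We know of no earlier convergence theorem for a constant damping factor across a real fold.

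Call an orbit exceptional if it makes a step longer than a fixed small length. For a curve with $m$ simple folds, and starting points in a small ball about its initial point, we prove the following for both (1.1) and (1.2).

1. For small $\tau_k\equiv\tau$, the exceptional starting points have measure between $c\tau^{1/2}$ and $C\tau^{1/2^m}$. All other orbits follow the curve and converge to its root (Theorems 4.3 and 5.2).
2. The order $\tau^{1/2^m}$ is attained along a sequence $\tau\to0$ for a residual set of smooth scalar equations, and hence by suitable systems in every dimension (Theorem 5.4). For every scalar equation with two folds, both extreme orders occur (Theorem 5.5).
3. With independent $\tau_k$ uniform on $(0,\tau)$, an orbit is exceptional with probability of exact order $\tau^{1/2}$. This holds for each starting point in the ball, including those on the curve (Theorem 6.1).

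On the scale $\sqrt\tau$, the iteration near a fold resembles $y\mapsto y+1/|y|$. Before the fold this is Boole's transformation [10]. After the fold it has a quadratic critical point, which can focus many orbits onto the next fold. The loss of a square root at such a point is familiar in one-dimensional dynamics [11]. The main work is to show that, in any dimension, nothing more is lost during the roughly $1/\tau$ steps from one fold to the next.

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{mes}$ for Lebesgue measure. Positive constants $c,C$ may change from line to line but never depend on $\tau$. The notation $u\asymp v$ means $cv\le u\le Cv$. Throughout, $\tau$ is sufficiently small and sets are Borel. For $n=1$, $G$ is absent.

## §2. The Basic Curve and Its Tube

Let $F\in C^3$, and let $\Gamma=\{x(s);\,0\le s\le L\}$ be a simple arc parametrized by arc length. We always assume:

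(H1) On $\Gamma$, $G=0$ and $\operatorname{rank}DG=n-1$. Moreover $F_1(x(s))>0$ for $s<L$, and $x^*=x(L)$ is a root of $F$ with $J(x^*)>0$.

(H2) The function $J(x(s))$ has exactly $m\ge1$ zeros $0<s_1<\dots<s_m<L$, and they are simple.

The points $p_j=x(s_j)$ are the *folds*. Define the $C^2$ vector fields

$$W_\pm=-\operatorname{adj}DF\begin{pmatrix}F_1\\ \pm G\end{pmatrix}.$$

To treat (1.2), replace $W_-$ by $W_+$ everywhere. All statements and proofs cover both choices.

The vector $v=(\operatorname{adj}DF)e_1$ is nonzero on $\Gamma$ and satisfies $DG\,v=0$ and $DF_1v=J$. Since $F_1$ decreases at $x^*$, we have $\dot x=-v/\|v\|$. Thus $W_\pm=F_1\|v\|\dot x$ on $\Gamma$, and by (H2),

$$DJ(p_j)W_\pm(p_j)=\sigma_ja_j,\qquad a_j>0,$$

where $\sigma_j$ is the sign of $J$ just after $p_j$.

Let $Q$ be the component containing $x^*$ of a sufficiently small sublevel set $\{\|F\|<\text{const}\}$. In $Q$ both iterations are damped Newton methods. By Taylor's formula, a step with $\tau_k\le1$ stays in $Q$, has length $O(\tau_k)$, and multiplies $\|F\|$ by at most $1-\tau_k/2$. Fix $L'\in(s_m,L)$ with $x(L')\in Q$.

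Choose a $C^2$ function $S$ with $S(x(s))=s$ such that $(S,G)$ are coordinates near $\Gamma$. Put

$$T=\{-\rho\le S\le L',\ \|G\|\le\delta\},\qquad V_j=\{x\in T;\ |S-s_j|\le\rho\}.$$

By continuity we can choose $\rho$, then $\delta$, then $\varepsilon$ so small that the following hold for $x\in T$, $W=W_\pm$ and $0\le l\le\varepsilon$.

(T1) The $V_j$ are disjoint and lie in $0<S<L'$. On $V_j$ we have $\sigma_j\,\partial J/\partial S\ge c$. Also $|J|\ge c$ wherever $|S-s_j|\ge\rho/4$ for all $j$.

(T2) We have $\|W\|\asymp1$, $\ \frac12\le\det(I+lDW)\le2$, and
$$cl\le S(x+lW)-S(x)\le\min(Cl,\rho/4).$$
If $S(x+lW)>L'$, then $x+lW\in Q$.

(T3) For $x\in V_j$, the numbers
$$\frac{\sigma_j}{a_j}DJ(x+lW)\,W\quad\text{and}\quad\frac{\sigma_j}{a_j}DJ(x)(I+lDW)^{-1}W$$
lie in $[0.99,1.01]$.

We shall decrease $\varepsilon$ finitely many times. This does not affect the constants in (T1)–(T3).

## §3. Algorithm and Its Properties

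With $\tau_k\equiv\tau$, the iteration takes the following form.

**Constant Damping Method.** Given $x_0$ and $\tau$, set $x_{k+1}=Nx_k$, where

$$Nx=x+\lambda(x)W_{\sigma(x)}(x),\qquad\lambda(x)=\tau/|J(x)|.\tag{3.1}$$

A step from a point with $J=0$ is regarded as infinitely long. Call $x\in T$ *safe* if $\lambda(x)\le\varepsilon$. A *chain* is a sequence $x_0,\dots,x_k$ in $T$, with $k\ge0$, such that $x_i$ is safe and $x_{i+1}=Nx_i$ for $i<k$.

**Lemma 3.1.** *Every chain satisfies $\sum_{i<k}\lambda(x_i)\le C$ and $k\le C/\tau$. Let $B$ be a sufficiently small ball centred at $x(0)$. The orbit of each $x_0\in B$ is a chain until it either reaches an unsafe point of $T$ or enters $Q$. In the second case it converges to $x^*$.*

*Proof.* The first bound follows from (T2), and the second from $\lambda\ge c\tau$. Since $DG\,W_\pm=\mp JG$, a safe step gives

$$G(Nx)=(1-\tau)G(x)+O(\lambda^2),$$

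with $1-\sigma\tau$ in place of $1-\tau$ for (1.2). Hence any two points $x',x''$ of a chain, possibly extended by one more safe step, satisfy

$$\|G(x')\|\le C\big(\|G(x'')\|+\max\lambda\big).\tag{3.2}$$

Here the maximum is over the steps between them, and $C$ is independent of $\varepsilon$. For small $B$ and $\varepsilon$, safe steps therefore keep $\|G\|<\delta$. They can leave $T$ only through $S=L'$, which leads into $Q$. ∎

Fix such a ball $B\subset T$, disjoint from $V_1$. Near $p_j$ use the scaled variable

$$y=y_j(x)=\frac{\sigma_jJ(x)}{\sqrt{a_j\tau}},$$

which is negative before the fold and positive after it. By (T3), for safe $x\in V_j$,

$$y(Nx)=y+\frac b{|y|},\qquad b=b(x)\in[0.99,1.01].\tag{3.3}$$

Define the *zones* $Z_j=\{x\in V_j;\ |y|\le3/2\}$. They lie in $|S-s_j|<\rho/4$ and contain all unsafe points. They divide the rest of $T$ into consecutive pieces $R_0,\dots,R_m$, with $B\subset R_0$. On each $R_j$ the sign $\sigma$ is constant, $|J|\ge c\sqrt\tau$, and $\lambda\le C\sqrt\tau$.

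For $A\subset Z_j$ put $\nu(A)=\tau^{-1/2}\operatorname{mes}A$. In the coordinates $(y,G)$ we have $d\nu\asymp dy\,dG$. In particular $\nu(Z_j)\le C$.

**Lemma 3.2.** (1) *A chain moves through $R_0,Z_1,R_1,\dots,Z_m,R_m$ in this order and skips no set between its first and last points. It enters $Z_j$ from $R_{j-1}$ at a point with $y<-0.82$. It has at most three points in $Z_j$, and all but the last of these have $y\le-1/4$.*

(2) *Put $w=\lambda+\tau^{3/2}|J|^{-3}$. The sum of $w$ over the points of a chain outside the zones is at most $C$.*

*Proof.* Write $y'=y(Nx)$. Formula (3.3) gives the following implications:

- If $y<-3/2$, then $y'<-0.82$.
- If $-3/2\le y<0$, then $y'\ge-0.84$.
- If $-0.84\le y<0$, then $y'>0$.
- If $y>-1/4$, then $y'>3/2$.

Together with (T2), these prove (1).

For $|y|>3/2$, (3.3) shows that $y^2$ decreases by at least 1 per step before the fold, and increases by at least 1 per step after it. Hence $\sum|y|^{-3}\le C$ over these points. Outside the $V_j$ we have $w\le C\lambda$. Lemma 3.1 now gives (2). ∎

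Differentiating (3.1), with $W=W_{\sigma(x)}$, we get

$$\det DN=\kappa\det(I+\lambda DW),\qquad\kappa=1-\frac\lambda J\,DJ\,(I+\lambda DW)^{-1}W.$$

Thus $|\det DN|\asymp|\kappa|$ at safe points. Outside the $V_j$, $\kappa=1+O(\tau)$. At safe points of $V_j$, (T3) gives

$$\kappa=1-\frac{\beta}{y|y|},\qquad\beta=\frac{\sigma_j}{a_j}DJ\,W+O(\lambda)\in[0.99,1.01].\tag{3.4}$$

In particular $\kappa>1/2$ on every $R_j$.

**Lemma 3.3.** *Each point has at most four safe preimages under $N$, and $N$ is injective on each $R_j$.*

*Proof.* Fix a sign $\sigma$ and a point $z$ near $T$. For $0\le l\le\varepsilon$, the contraction principle gives a unique solution $X(l)$ near $z$ of $X+lW_\sigma(X)=z$. It is $C^2$ in $l$, with $X'=-(I+lDW_\sigma)^{-1}W_\sigma$ and $X''$ bounded. Every safe preimage of $z$ with sign $\sigma$ is of the form $X(l)$, where

$$\psi(l):=l\,\sigma J(X(l))=\tau.\tag{3.5}$$

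At such a preimage, $\psi'=|J|\kappa$.

Suppose that one such preimage $x$ exists. If $x$ lies in no $V_j$, then $\psi'=|J(x)|+O(\varepsilon)>0$ on $[0,\varepsilon]$. If $x\in V_j$, then

$$\psi''=-2\sigma DJ(x)W_\sigma(x)+O(\varepsilon)$$

does not vanish on $[0,\varepsilon]$. In either case (3.5) has at most two solutions, and at most one with $\psi'>0$. Both assertions follow. ∎

**Lemma 3.4.** *Let $x_0,\dots,x_k$ be a chain with $x_0\in R_j$.*

(1) *If $x_0,\dots,x_{k-1}\in R_j$, then $\det DN^k(x_0)\asymp|J(x_0)|/|J(x_k)|$.*

(2) *If $j<m$ and $x_0,\dots,x_{k-1}\in R_j\cup\{x\in Z_{j+1};\ y\le-1/4\}$, then $|\det DN^k(x_0)|\le C|J(x_0)|/\sqrt\tau$.*

*Proof.* For $x\in R_j$ put $u=\lambda\,DJ\,W/J$. Then

$$|u|\le0.45,\qquad u^2\le C\tau^2J^{-4}\le Cw,\qquad\lambda^2/|J|\le C\lambda.$$

Consequently $\kappa=1-u+O(\lambda)$ and $J(Nx)/J(x)=1+u+O(\lambda)$. The first order terms cancel in the product:

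$$\det DN(x)\,\frac{J(Nx)}{J(x)}=1-u^2+O(\lambda)=e^{O(w(x))}.$$

Multiplying along the chain and using Lemma 3.2(2) gives (1).

For (2), apply (1) up to the first point in $Z_{j+1}$, or up to $x_k$ if there is none. There $|J|\ge c\sqrt\tau$. At most three steps remain, and each has $|\det DN|\le C$ by (3.4). ∎

## §4. Convergence

For $A\subset Z_{j+1}$, let $A^*$ be the set of points of $R_j$ from which a chain enters $Z_{j+1}$ at a point of $A$.

**Lemma 4.1.** *For $0\le j<m$,*

$$\int_{A^*}\Big(1+\frac{\sqrt\tau}{J^2}\Big)dx\le C\nu(A).$$

*Proof.* The integrand equals $w|J|/\tau$. Let $A_k\subset A^*$ consist of the points that enter $Z_{j+1}$ at step $k$. By Lemma 3.3, $N^k$ has an inverse $\phi_k$ on $N^kA_k\subset A$. By Lemma 3.4(1),

$$\int_{A_k}\frac{w|J|}\tau\,dx\le C\int_{N^kA_k}w(\phi_kz)\frac{|J(z)|}\tau\,dz.$$

For fixed $z$, injectivity on $R_j$ shows that all the points $\phi_kz$ belong to one chain. Hence $\sum_kw(\phi_kz)\le C$. Now sum over $k$ and use $|J|\le C\sqrt\tau$ on $A$. ∎

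For $A\subset Z_j$, let $\hat A\supset A$ be the set of points of $Z_j$ from which a chain leads to $A$. Such a chain has at most two steps, each taken from a point with $y<0$, where $\kappa\ge1$. The area formula and Lemma 3.3 give

$$\nu(\hat A)\le C\nu(A).\tag{4.1}$$

The next lemma says that passing one fold costs at most one square root.

**Lemma 4.2.** *Let $1\le j<m$, $A\subset Z_{j+1}$, $\nu(A)\le t$ and $t\ge\tau$. The points of $Z_j$ from which a chain leads to $A$ form a set of $\nu$-measure at most $C\sqrt t$.*

*Proof.* We may assume $t\le1/16$. The set in question lies in $\hat D$, where

$$D=\{x\in Z_j\ \text{safe};\ Nx\in(\hat A)^*\}.$$

By (4.1) it suffices to estimate $\nu(D)$. For $\sqrt\tau\le h\le1/4$, split $D$ into $D_1$, where $|\kappa|<h$, and $D_2$, where $|\kappa|\ge h$.

On $D_1$, (3.4) gives $0.8<y<1.2$, and so $\lambda=O(\sqrt\tau)$. Therefore

$$|y^2-\beta_0|\le Ch,\qquad\beta_0=\frac{\sigma_j}{a_j}DJ\,W_{\sigma_j}.$$

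The function $\beta_0$ is $C^1$ and independent of $\tau$, so $\partial\beta_0/\partial y=O(\sqrt\tau)$ in the coordinates $(y,G)$. For fixed $G$, the derivative of $y^2-\beta_0$ on $[0.8,1.2]$ is thus at least 1. Hence $\nu(D_1)\le Ch$.

On $D_2$ we have $|\kappa|\ge h/(4y^2)$. This follows from (3.4) when $y\le1/2$, and from $|\kappa|\ge h$ when $y\ge1/2$. Also,

$$|J(Nx)|\le|J(x)|+C\lambda\le C\sqrt\tau/|y|.$$

The powers of $y$ cancel, and

$$|\det DN(x)|\,\frac{\sqrt\tau}{J(Nx)^2}\ge\frac{ch}{\sqrt\tau}.$$

Integrate over $D_2$. The area formula, Lemmas 3.3 and 4.1, and (4.1) yield

$$h\,\nu(D_2)\le C\int_{(\hat A)^*}\frac{\sqrt\tau}{J^2}\,dx\le C\nu(A).\tag{4.2}$$

Thus $\nu(D)\le C(h+t/h)$. Take $h=\sqrt t$. ∎

Let $E(\tau,r)$ be the set of $x_0\in B$ whose orbit makes a step longer than $r$. Fix $r_0\le1$ so small that every step from an unsafe point of $T$ is longer than $r_0$.

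**Theorem 4.3.** *Assume* (H1) *and* (H2). *For all sufficiently small $\tau$ and all $\sqrt\tau\le r\le r_0$,*

$$\operatorname{mes}E(\tau,r)\le C\Big(\frac{\sqrt\tau}r\Big)^{1/2^{m-1}},\tag{4.3}$$

*where $C$ is independent of $\tau$ and $r$. Every orbit starting in $B\setminus E(\tau,r)$ stays in $T$ until it enters $Q$, does so within $C/\tau$ steps, and converges to $x^*$.*

*In particular, $\operatorname{mes}E(\tau,r_0)=O(\tau^{1/2^m})$.*

*Proof.* The assertion about orbits follows from Lemma 3.1 and the choice of $r_0$.

Put $t=\sqrt\tau/r$, so that $\sqrt\tau\le t\le1$. We may assume that $t$ is smaller than a fixed constant, since otherwise (4.3) is trivial. Steps in $Q$ have length $O(\tau)<r$. The first step longer than $r$ therefore starts at the end of a chain, at a point with $|J|\le C\tau/r$. This point lies in one of the sets

$$A^{(j)}=\{x\in Z_j;\ |y|\le Ct\},\qquad\nu(A^{(j)})\le Ct.$$

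Apply Lemma 4.2 a total of $j-1$ times, or use (4.1) if $j=1$. Every chain from $B$ to $A^{(j)}$ must enter $Z_1$ in a set of $\nu$-measure at most $Ct^{1/2^{j-1}}$. By Lemma 4.1, the starting points of these chains have measure at most $Ct^{1/2^{j-1}}$. Sum over $j\le m$. ∎

## §5. Sharpness of the Estimate

**Lemma 5.1.** *There is $\delta_1>0$ with the following property. If $A\subset Z_1\cap\{\|G\|\le\delta_1\}$, then the points of $B$ from which a chain leads to $A$ have measure at least $c\nu(A)$.*

*Proof.* Let $z\in R_0\cup Z_1$, with $S(z)\ge-\rho/2$ and $\|G(z)\|\le\delta/2$. Consider (3.5) with $\sigma=-\sigma_1$, the sign on $R_0$, and with $l=O(\sqrt\tau)$. If $z\in V_1$, then

$$\sigma J(X(l))\ge-C\sqrt\tau+a_1l/2.$$

Otherwise $\sigma J(X(l))\ge c$. In both cases $\psi(0)=0$ and $\psi(K\sqrt\tau)>\tau$ for a large fixed $K$. Thus $z$ has a preimage in $R_0\cup Z_1$ with $\lambda\le K\sqrt\tau$.

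Start at $z\in A$ and repeat this construction. By (3.2), the backward chain satisfies $\|G\|\le C(\delta_1+\sqrt\tau)$. For small $\delta_1$ it therefore continues until $S<-\rho/2$, and it passes through the concentric ball of half the radius of $B$. Steps in $B$ have length $O(\tau)$, so at least $c/\tau$ of its points lie in $B$.

Let $B_k$ be the set of points of $B$ from which a chain of $k$ steps ends in $A$. We have shown that

$$\sum_k\operatorname{mes}N^kB_k\ge c\tau^{-1}\operatorname{mes}A.$$

By Lemmas 3.2(1) and 3.4(2), $|\det DN^k|\le C/\sqrt\tau$ on $B_k$, and each point belongs to at most three of the $B_k$. Hence

$$3\operatorname{mes}\bigcup_kB_k\ge c\sqrt\tau\sum_k\operatorname{mes}N^kB_k\ge c\nu(A).\qquad∎$$

**Theorem 5.2.** *Assume* (H1) *and* (H2). *For all sufficiently small $\tau$ and all $r\ge\sqrt\tau$,*

$$\operatorname{mes}E(\tau,r)\ge c\sqrt\tau/r,$$

*where $c$ is independent of $\tau$ and $r$.*

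*Proof.* Apply Lemma 5.1 to $A=\{x\in Z_1;\ |y|\le c\sqrt\tau/r,\ \|G\|\le\delta_1\}$. For small $c$, every step from $A$ is longer than $r$. ∎

This settles the order when $m=1$. Now let $n=1$, $F=f$ and $m\ge2$. Then $Nx=x-\tau f(x)/|f'(x)|$, the iterates in $T$ move to the left, and $a_j=f(p_j)|f''(p_j)|$. Put

$$q_j=p_j-\ell_j\sqrt\tau,\qquad\ell_j=\sqrt{f(p_j)/|f''(p_j)|}.$$

Then $y_j(q_j)=1+O(\sqrt\tau)$, so $q_j$ approximates the critical point of $N$ in $Z_j$.

Let $j<m$, and let $z$ be $p_{j+1}$ or $q_{j+1}$. We say that $q_j$ is *linked* to $z$ if, for some $k$,

$$q_j,Nq_j,\dots,N^kq_j\in(p_{j+1},p_j),\qquad|N^{k+1}q_j-z|<\tau^2.$$

**Lemma 5.3.** *There is $h_0>0$ with the following property. Suppose that $q_j$ is linked to $z$, that $\sqrt\tau\le h\le h_0$, and that $|x-q_j|\le h\sqrt\tau$. Then a chain leads from $x$ to a point $x'$ with*

$$|x'-z|\le Ch^2\sqrt\tau.$$

*All earlier points of this chain in $Z_{j+1}$ have $y\le-1/4$.*

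*Proof.* On the interval $|x-q_j|\le h\sqrt\tau$, (3.4) gives $|N'|\le Ch$. Its image is thus an interval $I\subset R_j$ of length at most $Ch^2\sqrt\tau$. It contains $Nq_j$, and $|J|\le C\sqrt\tau$ on it.

A step from a point with $-1/2<y_{j+1}<0$ ends at least $(3/2-o(1))\ell_{j+1}\sqrt\tau$ to the left of $p_{j+1}$, and so misses $z$ by more than $\tau^2$. Therefore each of $Nq_j,\dots,N^kq_j$ lies in $R_j$ or has $y_{j+1}\le-1/2$.

Put $U=R_j\cup\{x\in Z_{j+1};\ y\le-1/4\}$. Suppose that $I,\dots,N^{i-1}I\subset U$. By Lemma 3.4(2), $N^iI$ has length at most $Ch^2\sqrt\tau$, and it contains $N^{i+1}q_j$. If $i<k$ and $h_0$ is small, it follows that $N^iI\subset U$. Induction up to $i=k$ proves the lemma. ∎

Call $\tau$ *resonant* for $f$ if $q_j$ is linked to $q_{j+1}$ for $j\le m-2$, and $q_{m-1}$ is linked to $p_m$.

Fix $r>0$ and let $\tau$ be small and resonant. With sufficiently small constants $c$, define

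$$h_m=c\sqrt\tau/r,\qquad h_j=c\sqrt{h_{j+1}}\quad(j<m).$$

By Lemma 5.3, chains lead from every point within $h_1\sqrt\tau$ of $q_1$ to a point within $h_m\sqrt\tau$ of $p_m$. The next step is longer than $r$. Lemma 5.1 therefore gives

$$\operatorname{mes}E(\tau,r)\ge ch_1\ge c(r)\,\tau^{1/2^m}.\tag{5.1}$$

It remains to find resonances. Let $\mathcal F_m$ be the set of $f\in C^\infty[-1,2]$ that satisfy (H1) and (H2) with $x(0)=1$ and $x^*>-1$. It is a nonempty open subset of $C^\infty[-1,2]$. The way $f$ is extended to $R$ plays no role.

**Theorem 5.4.** *Let $m\ge1$. For every $f$ in a residual subset of $\mathcal F_m$ and every $r>0$,*

$$\limsup_{\tau\to0}\ \tau^{-1/2^m}\operatorname{mes}E(\tau,r)>0.\tag{5.2}$$

*For such $f$, the same holds for the system $(f(x_1),x_2,\dots,x_n)^T$ in every dimension.*

*Proof.* By Theorem 5.2 we may assume $m\ge2$. Let $\mathcal U_i$ be the set of $f\in\mathcal F_m$ that have a resonant $\tau<1/i$. Resonance is expressed by finitely many strict inequalities that depend continuously on $f$, so $\mathcal U_i$ is open. By (5.1) and Baire's theorem, it suffices to prove that $\mathcal U_i$ is dense.

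Fix $f\in\mathcal F_m$. For $j<m$, choose a smooth function $\chi_j$ that equals 1 to the left, and 0 to the right, of a compact subinterval of $(p_{j+1},p_j)$. Put

$$f_u=f\exp\Big(\sum_ju_j\chi_j\Big),\qquad0\le u_j\le u_0,$$

where $u_0>0$ is arbitrarily small. Then $f_u\in\mathcal F_m$, with the same points $p_j$ and $q_j$. Multiplying $f$ by a positive constant does not change $N$. Hence $N$ is independent of $u$ near the folds, and on $(p_{j+1},p_j)$ it depends only on $u_j$.

Let $z$ be the point to which $q_j$ is to be linked. By (3.3) and (3.4), $z$ has a unique preimage $z'$ with $-2\le y_{j+1}(z')\le-1/4$. Let $k=k(u_j)$ be the first index for which $N^kq_j\le z'$. This index is locally constant at every parameter value for which $N^kq_j\ne z'$.

Each of these $k$ steps has $\lambda\le C\sqrt\tau$ and satisfies

$$\log f_u(Nx)-\log f_u(x)=-\sigma_j\tau+O(\lambda^2).$$

Summing and using Lemma 3.1, we obtain

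$$\sigma_j\tau k=\log\frac{f(p_j)}{f(p_{j+1})}-u_j+O(\sqrt\tau).\tag{5.3}$$

For small $\tau$ this forces $k(0)\ne k(u_0)$. So some $u_j\in[0,u_0]$ gives $N^kq_j=z'$, and then $N^{k+1}q_j=z$. The $u_j$ can be chosen independently of one another, which proves density.

For the system in $R^n$, the first coordinate obeys the scalar iteration. The ball $B$ contains the product of a smaller interval and a ball in $R^{n-1}$, so (5.2) carries over. ∎

For two folds, no genericity assumption is needed.

**Theorem 5.5.** *Let $n=1$ and $m=2$, and let $f\in C^3$ satisfy* (H1) *and* (H2). *For each fixed $r\in(0,r_0]$,*

$$\operatorname{mes}E(\tau,r)\asymp\tau^{1/4}$$

*along one sequence $\tau\to0$, and*

$$\operatorname{mes}E(\tau,r)\asymp\tau^{1/2}$$

*along another.*

*Proof.* In the preceding argument keep $u=0$ and vary $\tau$. The points $q_1$ and $z'$ depend continuously on $\tau$, while $k\to\infty$ as $\tau\to0$ by (5.3). Thus $N^{k+1}q_1=z$ for arbitrarily small $\tau$, for either choice $z=p_2$ or $z=q_2$.

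The choice $z=p_2$ gives the first assertion, by (5.1) and (4.3).

Take $z=q_2$. By Lemma 5.3, orbits that pass within a small fixed multiple of $\sqrt\tau$ of $q_1$ have $|y_2|\ge1/4$ at all their points in $Z_2$. They therefore miss the set $A^{(2)}$ in the proof of Theorem 4.3. Apply the proof of Lemma 4.2 to $A=A^{(2)}$, with a small constant $h$. Now $D_1$ is empty, so (4.2) gives $\nu(D)\le C\sqrt\tau$. The proof of Theorem 4.3 then yields $\operatorname{mes}E(\tau,r)\le C\sqrt\tau$, and Theorem 5.2 gives the reverse bound. ∎

## §6. Random Damping

Random damping destroys the resonances. Take $\tau_k=\theta_k\tau$, where the $\theta_k$ are independent and uniform on $(0,1)$. Let $P(x_0,\tau,r)$ be the probability that some step is longer than $r$.

**Theorem 6.1.** *Assume* (H1) *and* (H2), *and let $\tau$ be sufficiently small. Uniformly for $x_0\in B$ and $\sqrt\tau\le r\le r_0$,*

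$$c\sqrt\tau/r\le P(x_0,\tau,r)\le C\sqrt\tau/r.$$

*The lower bound holds for all $r\ge\sqrt\tau$. With probability at least $1-C\sqrt\tau$, the orbit stays in $T$ until it enters $Q$ and converges to $x^*$.*

*Proof.* The proof of Lemma 3.1 applies with $\theta_k\lambda$ and $\theta_k\tau$ in place of $\lambda$ and $\tau$. Since $\sum\theta_k=\infty$ almost surely, the orbit either reaches an unsafe point of $T$, or stays in $T$ until it enters $Q$ and converges. At a safe point of $V_j$, (T3) shows that the next value $y'$ satisfies

$$\frac{0.99}{|y|}\le\frac{\partial y'}{\partial\theta}\le\frac{1.01}{|y|}.\tag{6.1}$$

Put $\eta=C\sqrt\tau/r$, with $C$ so large that $|y|\le\eta$ at every point of $T$ whose full step is longer than $r$. This includes all unsafe points. For the upper bound we may assume $\eta\le1/4$.

The set $|y|\le\eta$ can be entered only from $-3/2\le y<-\eta$. By (6.1), each step from there enters it with conditional probability at most $4\eta$. Each such step also increases $y$ by at least $0.33$ whenever $\theta\ge1/2$. Five such increases suffice to leave the interval, so the expected number of these steps is at most 10 per fold. The probability of ever reaching $|y|\le\eta$ is therefore at most $40m\eta$. This proves the upper bound and, with $r=r_0$, the convergence statement.

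For the lower bound, the orbit almost surely enters $Z_1$ at a point with $-3/2\le y<-0.82$. By (6.1), with probability at least $0.05$ this point or the next has $-0.9\le y\le-0.82$. From there the orbit lands in $|y|\le\eta'$ with probability at least $\eta'$, for any $\eta'\le0.2$. Choose $\eta'=c\sqrt\tau/r$ so that full steps from this set are longer than $2r$. The next step is then longer than $r$ with probability at least $1/2$. ∎

## §7. Example

The first equation of the example in [1] is

$$f(x)=x^4-2x^3-5x^2+12x-2=0,\qquad f'(x)=2(x-1)(x-2)(2x+3).$$

The curve from $x(0)=2.5$ passes the simple folds $p_1=2$ and $p_2=1$, and ends at $x^*\approx0.18126$. Thus $m=2$.

For $x\le-3$ we have $f>0$ and $f'<0$, so an orbit that lands there tends to $-\infty$. Let $\mathcal D(\tau)$ be the set of starting points in $B$ whose orbits tend to $-\infty$. By Theorem 4.3, $\mathcal D(\tau)\subset E(\tau,r_0)$.

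The lower bounds of §5 came from chains ending next to a fold. Take $r=6$ in those arguments. The next step then lands to the left of $-3$, apart from the finitely many starting points whose chains hit a fold exactly. Consequently

$$c\,\tau^{1/2}\le\operatorname{mes}\mathcal D(\tau)\le C\,\tau^{1/4}$$

for all small $\tau$, and each of the two orders is attained along a sequence $\tau\to0$.

In this example, then, the exponents measure actual divergence, and its size oscillates between two powers of $\tau$. With the random damping of §6, the probability of divergence from $x_0=2.5$ is of exact order $\tau^{1/2}$.
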